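# The speed of learning with endogenous information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian agent learns a binary state from opportunities whose arrival depends on her stock of past experimentation. She takes an opportunity when the stock is below a history-dependent threshold. Bose, Magdalinos and Makris (2021) prove that learning is exponential, at an unspecified rate, if the thresholds are bounded away from zero. We show that it suffices for them to exceed some positive level at a positive long-run frequency. When the stock is nonnegative and its law of motion is a monotone contraction with a positive slope at zero, this condition is also necessary. In that case we also characterise complete learning, and we find the exact exponent for thresholds that converge to any level outside a set of Hausdorff dimension zero. The exceptional set is empty under a further stability condition, which affine laws of motion satisfy. For positive thresholds that are monotone in beliefs and vanish as the agent approaches the truth, we find the exact subexponential speed.

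Keywords: Bayesian learning, speed of learning, threshold rule, restless bandit, iterated function system

JEL: C11, D83

## 1 Introduction

Many decisions alter the flow of evidence that a decision maker will see later. A firm that passes up an innovation may meet fewer good ones afterwards. A consumer who gives in to an urge may find that urges come more often. Neither knows how strong this feedback is, and each must infer it from data that her own conduct has shaped.

Bose, Magdalinos and Makris (2021), henceforth BMM, model this situation with a stock of past experimentation that drives the arrival of opportunities. The agent takes an opportunity if the stock is below a threshold. The main theorem of BMM (their Section 6) says that, if the thresholds are bounded away from zero, the posterior probability of the false state is $O(\exp(-\rho t))$ for some $\rho>0$. It does not say whether an exact exponent exists, whether the lower bound on thresholds is needed, or what happens without it.

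We address all three questions. Call the stock *contracting* if it is nonnegative and its law of motion is a monotone contraction with a positive slope at zero (Assumption 2). Our results are as follows.

- **When learning occurs.** Under weaker assumptions than BMM's, learning is exponential whenever the thresholds exceed some positive level on a set of dates of positive lower density. For a contracting stock this condition is also necessary, and we give a second necessary and sufficient condition for complete learning (Theorem 1).
- **The exact exponent.** For a contracting stock and thresholds that converge to $a$, the log-odds of the truth divided by $t$ converge to a constant $\rho(a)$, for all $a$ outside a set of Hausdorff dimension zero. Under a further stability condition (Assumption 3) this holds for every $a$, and we give a formula for $\rho(a)$ (Theorem 2 and Proposition 2). The condition covers the affine law for which BMM derive the threshold rule from optimisation.
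- **Small and vanishing thresholds.** For a contracting stock and thresholds bounded below by a small $a$, BMM's proof gives an exponent of order $a^2$. The best possible exponent has order $1/\log(1/a)$, and we find the leading constant (Proposition 1). If the threshold is a positive monotone function of beliefs, learning is complete however fast it vanishes, and we determine the speed (Theorem 3).

The exact exponent requires a law of large numbers, which BMM's method is designed to avoid. The difficulty is that two nearby stocks on opposite sides of the threshold can be sent far apart. We remove this discontinuity by attaching a price to the periods in which the agent is willing to experiment. The sign of the price then helps to pin down the long-run frequency of those periods.

Section 2 reviews earlier work, Section 3 sets out the model, and Section 4 presents the results. The proofs are in the appendices.

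## 2 Related Literature

Easley and Kiefer (1988) and Aghion et al. (1991) show that an optimising agent need not learn the truth. Kaji, Kandori and Yamamoto (2026) establish generic incomplete learning under smooth rules in a regression model, and Fudenberg and He (2026) bound the regret of patient agents. Esponda, Pouzo and Yamamoto (2021) describe limiting beliefs through action frequencies. In those last three papers the distribution of the current outcome depends on the current action, and no stock carries past actions forward. Fryer and Harms (2018) have such a stock, but signals stop when experimentation stops.

That learning is complete exactly when conditional divergences have an infinite sum is classical; see Kabanov, Liptser and Shiryaev (1977). Our Lemma 1 is a version of this fact and is not new. Shalizi (2009) obtains posterior exponents for dependent data by assuming that the normalised log-likelihood ratio converges. Proving that convergence is our main task.

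With a constant threshold, the stock is an iterated function system with place-dependent probabilities. The ergodic theorems of Elton (1987) and Barnsley et al. (1988) require probabilities that are Dini-continuous and bounded away from zero. Continuity alone does not give a unique stationary law (Stenflo (2001)). Here the probability of experimenting jumps to zero at the threshold. Jaroszewska (2013) treats an example with piecewise constant probabilities, and Gallo and Paccaut (2013) give criteria that require control of the discontinuity set. We know of no earlier result that implies Theorem 2.

We borrow three ideas. The comparison of path laws from nearby starting points in Appendix B follows Elton (1987). Discarding a small set of discontinuity points is familiar for deterministic piecewise contractions; see Nogueira, Pires and Rosales (2014) and Gaivão (2022). Choosing a price that equates the two actions at the threshold is the idea behind the index of Whittle (1988) and the analysis of threshold policies by Niño-Mora (2019, 2026). We use that price to prove uniqueness of a stationary law.

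## 3 Model

The model is that of Section 5 of BMM. The state is $\theta_0$ or $\theta_1$. In period $t\ge1$ an opportunity arrives ($x_t=1$) or does not ($x_t=0$). Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$. The stock $h_t$ lies in a compact interval $I$ containing zero, and

$$
\mathbb P(x_t=1\mid \mathcal F_{t-1},\theta_i)=r_i(h_t):=p+\phi_ih_t,\qquad \phi_1>\phi_0\ge0 .
$$

Both $r_0$ and $r_1$ take values in $[\underline r,1-\underline r]$ on $I$, for some $\underline r>0$. The initial stock $h_1$ is given. The threshold $\bar h_t$ is any $\mathcal F_{t-1}$-measurable real random variable, and

$$
e_t=\mathbf 1\{h_t<\bar h_t\},\qquad d_t=e_tx_t,\qquad h_{t+1}=g_{d_t}(h_t),
$$

where $g_0,g_1:I\to I$. We call period $t$ *eligible* if $e_t=1$. The agent *experiments* if $d_t=1$.

The agent knows these rules and has a prior that gives weight to both states. Fix the true state $\theta_i$, and write $r=r_i$ and $\tilde r=r_{1-i}$. All probabilities below are conditional on this state, and all constants may depend on it.

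Let $L_t$ be the posterior log-odds of the true state given $\mathcal F_t$. The posterior probability of the false state is then $1/(1+\exp L_t)$. Learning is *complete* if $L_t\to\infty$, and *exponential* if $\liminf L_t/t>0$.

The first assumption is maintained throughout. It is implied by BMM's Assumption 1, including their case with negative stocks.

**Assumption 1.** $g_1$ is continuous at zero, and $q:=g_1(0)>0$.

**Assumption 2.** $I=[0,H]$. Both maps are Lipschitz with a constant $\kappa\in(0,1)$. The map $g_1$ is nondecreasing. The map $g_0$ is strictly increasing, with $g_0(0)=0$ and right derivative $g_0'(0)=\exp(-\beta)>0$.

Assumption 2 adds only contraction to BMM's case with nonnegative stocks. The number $\beta>0$ is the rate at which a small stock depreciates.

**Assumption 3.** $g_1$ is strictly increasing and $g_1\ge g_0$. The expected next stock in an eligible period,

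$$
m(h)=g_0(h)+r(h)[g_1(h)-g_0(h)],
$$

is Lipschitz with a constant below one. We enlarge $\kappa$, if necessary, to serve as this constant too.

Every affine law $g_d(h)=\gamma h+qd$ on $[0,H]$ with $0<\gamma<1$ satisfies Assumptions 2 and 3 in both states. Indeed, $g_1(H)\le H$ gives $q\le(1-\gamma)H$, and $\phi_iH<1$. So $m$ has slope $\gamma+\phi_iq<1$.

## 4 Asymptotic Learning

The expected increment of $L_t$ at stock $h$ is

$$
\psi(h)=r(h)\log\frac{r(h)}{\tilde r(h)}+(1-r(h))\log\frac{1-r(h)}{1-\tilde r(h)} .
$$

As BMM observe, $\psi$ is convex, vanishes at zero and increases on the positive half-line. The growth of $L_t$ is governed by $A_t=\sum_{s\le t}\psi(h_s)$ (Lemma 1). The problem is to determine $A_t$ from the thresholds.

### 4.1 When learning occurs

For $\epsilon>0$, let

$$
D(\epsilon)=\liminf_{t\to\infty}\frac1t\,\#\{s\le t:\bar h_s\ge\epsilon\}.
$$

We write $g_0^k$ for the $k$-th iterate of $g_0$.

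**Theorem 1.** *For every threshold rule, the following hold almost surely.*

*(i) For each $\epsilon>0$ there is a nonrandom $c_\epsilon>0$ such that $\liminf L_t/t\ge c_\epsilon D(\epsilon)$.*

*(ii) Under Assumption 2, learning is exponential if and only if $D(\epsilon)>0$ for some $\epsilon>0$.*

*(iii) Under Assumption 2, learning is complete if and only if $\sup_t \bar h_t/g_0^t(H)=\infty$.*

BMM's theorem is the case of part (i) in which $\bar h_t\ge\epsilon$ for all $t$. Part (iii) shows that complete learning survives even exponentially shrinking thresholds, provided that they shrink more slowly than an unreplenished stock.

Under Assumption 2, an isolated experiment made at zero stock yields total information

$$
K=\sum_{k\ge0}\psi(g_0^k(q))\in(0,\infty).
$$

Its effect on the stock takes about $\beta^{-1}\log(1/a)$ periods to fall below a small level $a$. The ratio of these two quantities is the exponent for small thresholds.

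**Proposition 1.** *Let Assumption 2 hold. For $0<a<q$ there are positive constants $\underline\rho(a)$ and $\overline\rho(a)$ such that, for every threshold rule and almost surely,*

$$
\begin{aligned}
\bar h_t\ge a\text{ for all large }t&\ \Longrightarrow\ \liminf L_t/t\ge\underline\rho(a),\\
\bar h_t\le a\text{ for all large }t&\ \Longrightarrow\ \limsup L_t/t\le\overline\rho(a).
\end{aligned}
$$

*As $a\downarrow0$, both constants are asymptotic to $\beta K/\log(1/a)$.*

The constant rule $\bar h_t=a$ satisfies both hypotheses. Hence $\beta K/\log(1/a)$ is, to first order, the best exponent valid for all rules bounded below by $a$. The bound in BMM's proof is $\psi(g_0(a))$ for small $a$, which has order $a^2$.

### 4.2 The exact exponent

Let Assumption 2 hold, and let $a_t$ be the point of $[0,H]$ nearest to $\bar h_t$. For $e\in\{0,1\}$ define

$$
P_ef(h)=f(g_0(h))+e\,r(h)[f(g_1(h))-f(g_0(h))],
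$$

so that $\mathbb E[f(h_{t+1})\mid\mathcal F_{t-1}]=P_{e_t}f(h_t)$.

A threshold that converges to $a$ need not settle the decision at the stock $a$ itself, so we allow either choice there. For $a\in[0,H]$, call a probability measure $\pi$ on

$$
Z_a=([0,a]\times\{1\})\cup([a,H]\times\{0\})
$$

*$a$-stationary* if $\int[P_ef(h)-f(h)]\,\pi(dh,de)=0$ for every continuous $f$. Such measures exist by Lemma 3. Call $a$ *regular* if all $a$-stationary measures have the same first marginal $\nu_a$. In that case put

$$
\rho(a)=\int\psi\,d\nu_a .
$$

To identify $\nu_a$, we subtract from $P_1f$ its excess over $P_0f$ at the threshold:

$$
J(f)=r(a)[f(g_1(a))-f(g_0(a))],\qquad
Qf(h)=\begin{cases}P_1f(h)-J(f),&h\le a,\\ P_0f(h),&h\ge a.\end{cases}
$$

The two branches agree at $a$. Let $\mathcal C$ be the set of nondecreasing Lipschitz functions on $[0,H]$, and put $f_\epsilon(h)=\min\{1,(h-a)^+/\epsilon\}$.

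**Proposition 2.** *Let Assumptions 2 and 3 hold, and let $a\in(0,H]$. For $f\in\mathcal C$, the functions $Q^nf$ converge uniformly to a constant $\Gamma(f)$, and $\lambda(f)=\sum_{n\ge0}J(Q^nf)$ is finite and nonnegative. The threshold $a$ is regular, and*

$$
\int f\,d\nu_a=\Gamma(f)+\alpha\lambda(f),\qquad
\alpha=\lim_{\epsilon\downarrow0}\frac{1-\Gamma(f_\epsilon)}{1+\lambda(f_\epsilon)}. \tag{4.1}
$$

Here $\lambda(f)$ is the price mentioned in the Introduction, and $\alpha$ is the long-run frequency of eligible periods. Taking $f=\psi$ in (4.1) expresses $\rho(a)$ in terms of the primitives.

**Theorem 2.** *Let Assumption 2 hold.*

*(i) Almost surely, if $a_t$ converges to a regular threshold $a$, then*

$$
L_t/t\to\rho(a).
$$

*Moreover, $\rho(0)=0$, and $\rho(a)>0$ for regular $a>0$.*

*(ii) The thresholds that are not regular form a set of Hausdorff dimension zero.*

*(iii) If Assumption 3 also holds, every threshold is regular and $\rho$ is continuous on $[0,H]$. Almost surely, if $t^{-1}\sum_{s\le t}|a_{s+1}-a_s|\to0$, then*

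$$
L_t=\sum_{s\le t}\rho(a_s)+o(t).
$$

Under part (i), the posterior probability of the false state is $\exp\{-\rho(a)t+o(t)\}$. No rate of convergence of the thresholds is required, and part (iii) does not require them to converge at all. We do not know whether the exceptional set can be nonempty under Assumption 2 alone.

### 4.3 Thresholds that depend on beliefs

The rule that BMM derive from optimisation (their Appendix C) has a threshold that is monotone in the current belief. In either state, such a rule can be written as $\bar h_t=\tau(L_{t-1})$ with $\tau$ monotone.

**Theorem 3.** *Let Assumption 2 hold, and let $\bar h_t=\tau(L_{t-1})$ for a monotone function $\tau:\mathbb R\to(0,\infty)$. Then learning is almost surely complete. Put $a=\min\{H,\tau(+\infty)\}$.*

*(i) If $a$ is positive and regular, then $L_t/t\to\rho(a)$ almost surely.*

*(ii) If $a=0$, then $L_t/T^{-1}(t)\to1$ almost surely, where*

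$$
T(y)=\frac1{\beta K}\int_0^y\log^+\frac1{\tau(z)}\,dz .
$$

For example, suppose that the threshold is proportional to the $k$-th power of the posterior probability of the false state. Then

$$
L_t\sim\sqrt{2\beta Kt/k}.
$$

The agent learns the truth, but her growing confidence reduces her experimentation enough to make the speed subexponential.

Under Assumptions 2 and 3, both cases follow one law: almost surely $L_t\sim y(t)$, where

$$
\int_0^{y(t)}\frac{dz}{\rho(\min\{H,\tau(z)\})}=t .
$$

In case (i) this follows from continuity of $\rho$. In case (ii), Proposition 1 makes the integral asymptotic to $T$, and convexity of $T$ carries the equivalence over to the inverses.

## 5 Appendix A: Proofs of Theorem 1 and Proposition 1

We use two facts from Williams (1991, §§12.13–12.15).

- A square-integrable martingale $M$ converges a.s. on $\{\langle M\rangle_\infty<\infty\}$, and $M_t/\langle M\rangle_t\to0$ a.s. on the complement. In particular, $M_t=o(t)$ a.s. if its increments are bounded.
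- For adapted events, the number that have occurred and the sum of their conditional probabilities are a.s. either both bounded or asymptotically equivalent. This is Lévy's extension of the Borel–Cantelli lemmas.

The letter $C$ denotes a finite constant that may change from line to line.

**Lemma 1.** *Almost surely, $L_t$ has a finite limit if $A_\infty<\infty$, and $L_t/A_t\to1$ otherwise. In particular, $L_t=A_t+o(t)$.*

**Proof.** Since $r$ and $\tilde r$ stay in $[\underline r,1-\underline r]$, Bayes' rule gives $|L_t-L_{t-1}|\le C|h_t|$. This bound and Pinsker's inequality give

$$
2(\phi_1-\phi_0)^2h^2\le\psi(h)\le C|h|. \tag{5.1}
$$

So $M_t=L_t-L_0-A_t$ is a martingale with $\langle M\rangle_t\le CA_t$. The first fact above completes the proof. ∎

Now suppose that Assumption 2 holds. Write $u_k=g_0^k(H)$. The ratio $g_0(h)/h$ extends to a positive continuous function on $[0,H]$, with value $\exp(-\beta)$ at zero. Hence, for some $c>0$,

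$$
c\le u_{k+1}/u_k\le\kappa,\qquad k^{-1}\log g_0^k(h)\to-\beta\quad(h>0). \tag{5.2}
$$

For $0<a<q$, define

$$
n^+(a)=\min\{n:u_n<a\},\qquad n^-(a)=\min\{n:g_0^n(q)<a\}.
$$

By (5.2), both are asymptotic to $\beta^{-1}\log(1/a)$ as $a\downarrow0$.

Let $N_t=\sum_{s\le t}d_s$, and let $t_1<t_2<\cdots$ be the dates of experiments. *Cycle $n$* consists of periods $t_n+1,\dots,t_{n+1}$ and has length $\ell_n=t_{n+1}-t_n$. Its successive stocks are

$$
g_0^k(h_{t_n+1})\in[g_0^k(q),u_k],\qquad 0\le k<\ell_n. \tag{5.3}
$$

The *information* of a cycle is its contribution to $A$.

**Lemma 2.** *Let Assumption 2 hold.*

*(a) $\psi(q)N_t\le A_{t+1}$ and $A_t\le C(1+N_t)$.*

*(b) Almost surely, if $N_\infty<\infty$, only finitely many periods are eligible. Otherwise $\sum_{s\le t}e_s\le(1+o(1))N_t/p$.*

*(c) Let $0<a<q$. A cycle whose thresholds are all at least $a$ has at most $n^+(a)$ ineligible periods. A cycle whose last threshold is at most $a$ has length greater than $n^-(a)$.*

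**Proof.** An experiment is followed by a stock of at least $q$, which gives the first bound in (a). Summing $h_{s+1}\le\kappa h_s+qd_s$ gives $(1-\kappa)\sum_{s\le t}h_s\le H+qN_t$. With (5.1), this gives the second.

Part (b) is Lévy's lemma, since $\mathbb E[d_s\mid\mathcal F_{s-1}]\ge pe_s$.

For (c), use (5.3). An ineligible period with index $k$ requires $u_k\ge a$. The last period of a cycle is eligible, so in the second case $g_0^{\ell_n-1}(q)<a$. ∎

**Proof of Theorem 1.** (i) Choose $\eta\in(0,\epsilon]$ such that $g_1(h)\ge\eta$ whenever $|h|<\eta$. Suppose that $\bar h_s\ge\epsilon$ and $x_s=1$. Either $|h_s|\ge\eta$, or the agent experiments and $h_{s+1}\ge\eta$. In both cases $h_s^2+h_{s+1}^2\ge\eta^2$. By (5.1),

$$
A_{t+1}\ge(\phi_1-\phi_0)^2\eta^2\sum_{s\le t}x_s\mathbf 1\{\bar h_s\ge\epsilon\}.
$$

By the martingale strong law, the sum is at least $\underline r\,\#\{s\le t:\bar h_s\ge\epsilon\}-o(t)$. Lemma 1 gives the claim. Since $D$ is monotone, it is enough to use rational $\epsilon$, so one null set suffices.

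(ii) Sufficiency is part (i). Conversely, suppose that learning is exponential. By Lemmas 1 and 2(a), $N_t\ge vt$ for some $v>0$ and all large $t$. Take an integer $k>2/v$.

At most $t/k$ of the $N_t-1$ cycles completed by date $t$ are longer than $k$. By (5.3), each of the others ends at a date $s$ with $\bar h_s>h_s\ge g_0^k(q)$. Therefore $D(g_0^k(q))\ge v/2$.

(iii) By Lemmas 1 and 2(a), learning is complete exactly when $N_\infty=\infty$.

If $N_\infty<\infty$, Lemma 2(b) gives a date $s$ from which no period is eligible. For $t\ge s$ we then have $\bar h_t\le h_t\le u_{t-s}\le c^{-s}u_t$. So $\sup_t\bar h_t/u_t<\infty$.

If $N_\infty=\infty$, choose $k$ with $u_k\le q$. For large $n$, (5.2) and (5.3) give

$$
\bar h_{t_{n+1}}>u_{k+\ell_n-1}\ge\kappa^{-(t_n+1-k)}u_{t_{n+1}} .
$$

So the supremum is infinite. ∎

**Proof of Proposition 1.** Suppose that $\bar h_t\ge a$ eventually. Then $N_\infty=\infty$ by Theorem 1(i) and Lemma 2(a). Write $n^+=n^+(a)$ and $K_j=\sum_{k<j}\psi(g_0^k(q))$.

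A late cycle of length $\ell$ has at most $\min\{\ell,n^+\}$ ineligible periods. Its information is at least $\min\{\ell,n^+\}K_{n^+}/n^+$, because the terms of $K_j$ decrease. So at most $n^+A_t/K_{n^+}+O(1)$ of the first $t$ periods are ineligible. By Lemma 2(a) and (b), at most $(1+o(1))A_t/(p\psi(q))$ are eligible. Adding the two counts and using Lemma 1 gives the lower bound, with

$$
\underline\rho(a)=\left(\frac{n^+}{K_{n^+}}+\frac1{p\psi(q)}\right)^{-1}.
$$

Suppose instead that $\bar h_t\le a$ eventually. If $N_\infty<\infty$, then $L_t$ is bounded. Otherwise every late cycle is longer than $n^-(a)$ and starts from a stock of at most $g_1(a)$. This gives the upper bound, with

$$
\overline\rho(a)=\frac1{n^-(a)}\sum_{k\ge0}\psi\big(g_0^k(g_1(a))\big).
$$

As $a\downarrow0$, both $K_{n^+}$ and the last sum tend to $K$, the latter by dominated convergence. ∎

## 6 Appendix B: Proofs of Proposition 2 and Theorem 2

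Assumption 2 holds throughout this appendix.

**Lemma 3.** *Almost surely, the following holds if $t^{-1}\sum_{s\le t}|a_{s+1}-a_s|\to0$. Every weak limit point $\Pi$ of*

$$
\Pi_t=t^{-1}\sum_{s\le t}\delta_{(h_s,e_s,a_s)}
$$

*has the form $\pi_a(dh,de)\chi(da)$, where $\pi_a$ is $a$-stationary for $\chi$-almost every $a$.*

**Proof.** The set $\{(h,e,a):(h,e)\in Z_a\}$ is compact and carries every $\Pi_t$. It therefore carries $\Pi$.

Let $f$ and $\varphi$ be polynomials with rational coefficients. The terms $\varphi(a_s)[f(h_{s+1})-P_{e_s}f(h_s)]$ are bounded martingale differences. Their averages therefore vanish a.s., simultaneously for all such pairs. Summation by parts gives

$$
\sum_{s\le t}\varphi(a_s)[f(h_{s+1})-f(h_s)]=O\Big(1+\sum_{s\le t}|a_{s+1}-a_s|\Big)=o(t).
$$

Hence $\int\varphi(a)[P_ef(h)-f(h)]\,d\Pi=0$, the integrand being continuous. Disintegrating $\Pi$ over $a$ and using the density of these polynomials completes the proof. ∎

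Applied to a constant rule, Lemma 3 shows that $a$-stationary measures exist.

Let $\pi$ be $a$-stationary, with first marginal $\nu$. Then $\nu$ is invariant for the following Markov chain, which we call $R$. Stocks below $a$ are eligible and stocks above $a$ are not. The stock $a$ is eligible with probability $\pi(\{(a,1)\})/\nu(\{a\})$, chosen arbitrarily if $\nu(\{a\})=0$.

Write $\mathbb P^R_y$ for the law of the actions of this chain started at $y$. At every stock, action $0$ has probability at least $\underline r$. For a word $w=(d_1,\dots,d_n)$, put $g_w=g_{d_n}\circ\cdots\circ g_{d_1}$.

The threshold $0$ is regular. To see this, note that a positive stock never moves to zero. Invariance then gives $\nu(\{0\})=\nu(\{0\})-p\,\pi(\{(0,1)\})$. Thus $e=0$ almost everywhere, $\nu$ is invariant under $g_0$, and $\nu=\delta_0$.

**Proof of Proposition 2.** *Step 1: $Q$ contracts $\mathcal C$.* For $f\in\mathcal C$ and $y<z$,

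$$
\begin{aligned}
P_1f(z)-P_1f(y)={}&(1-r(y))[f(g_0(z))-f(g_0(y))]\\
&+r(y)[f(g_1(z))-f(g_1(y))]\\
&+(r(z)-r(y))[f(g_1(z))-f(g_0(z))].
\end{aligned} \tag{6.1}
$$

Each of the three terms is nonnegative. Each is at most $\operatorname{Lip}(f)$ times the corresponding term for the identity function. The sum therefore lies between $0$ and $\operatorname{Lip}(f)[m(z)-m(y)]$.

Likewise, $P_0f$ is nondecreasing with Lipschitz constant at most $\kappa\operatorname{Lip}(f)$. Since $Qf$ is continuous at $a$, it follows that

$$
Qf\in\mathcal C,\qquad \operatorname{Lip}(Qf)\le\kappa\operatorname{Lip}(f).
$$

We also have $0\le J(f)\le H\operatorname{Lip}(f)$ and $\sup|Qf-f|\le2H\operatorname{Lip}(f)$. These bounds give the assertions about $\Gamma$ and $\lambda$.

*Step 2: one number determines the stationary law.* Let $\pi$ be any $a$-stationary measure, with first marginal $\nu$, and put $\alpha_\pi=\pi(e=1)$. On $Z_a$ we have $P_ef=Qf+eJ(f)$. Therefore $\int f\,d\nu=\int Qf\,d\nu+\alpha_\pi J(f)$. Iterating,

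$$
\int f\,d\nu=\Gamma(f)+\alpha_\pi\lambda(f),\qquad f\in\mathcal C. \tag{6.2}
$$

Put $\zeta_\epsilon=1-\alpha_\pi-\int f_\epsilon\,d\nu$. Then $\zeta_\epsilon\in[0,1]$, and $\zeta_\epsilon\to\pi(\{(a,0)\})$ as $\epsilon\downarrow0$. Substituting $f_\epsilon$ in (6.2) gives

$$
\frac{1-\Gamma(f_\epsilon)}{1+\lambda(f_\epsilon)}=\alpha_\pi+\frac{\zeta_\epsilon}{1+\lambda(f_\epsilon)}. \tag{6.3}
$$

The left side does not depend on $\pi$. Suppose that the last term tends to zero for every $\pi$. Then the limit $\alpha$ exists, every $\alpha_\pi$ equals it, and (6.2) determines $\nu$.

The last term does tend to zero if $\nu(\{a\})=0$. It remains to show that $\nu(\{a\})>0$ implies $\lambda(f_\epsilon)\to\infty$.

*Step 3: an atom gives infinitely many points that return to $a$.* Suppose that $\nu(\{a\})>0$. By Poincaré recurrence, the chain $R$ started at $a$ returns to $a$ infinitely often a.s. It therefore hits $a$ a.s. from every point reachable from $a$.

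The points $g_0^k(a)$ are reachable, positive and strictly decreasing to zero. Let $b>0$ be the fixed point of $g_1$. Both maps send $[0,b)$ into itself. Since the points $g_0^k(a)$ return to $a$, we must have $a<b$.

Because $g_1^n(0)\uparrow b$, there is a least $j\ge1$ with $g_1^j(0)\ge a$. For large $k$, the points $g_1^l(g_0^k(a))$ with $0\le l<j$ all lie below $a$. So $g_1^j(g_0^k(a))$ is reachable from $a$. By strict monotonicity, these last points are distinct and lie in $(a,g_1(a))$.

Thus there are infinitely many points in $(a,g_1(a))$ from which the hitting time $\sigma$ of $a$ is a.s. finite.

*Step 4: each such point contributes to the price.* Take any finite set $Y$ of these points. Choose $n_0$ with $\mathbb P^R_y(\sigma\le n_0)\ge1/2$ for all $y\in Y$. Next choose $\eta>0$ so small that:

- the intervals $[y,y+\eta]$, $y\in Y$, are disjoint and lie in $(a,g_1(a))$;
- for $y\in Y$ and $|w|\le n_0$, if $g_w(y)\ne a$ then $a\notin g_w([y,y+\eta])$.

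Finally, let $\epsilon$ be smaller than the lengths of all the intervals $g_w([y,y+\eta])$ with $y\in Y$ and $|w|\le n_0$. These lengths are positive because both maps are strictly increasing.

Let $p_d(y)$ be the probability of action $d$ at $y$ under $R$. Suppose that $f\in\mathcal C$ and $a\notin[y,z]$. Then (6.1), or the definition of $P_0$, gives

$$
Qf(z)-Qf(y)\ge\sum_{d=0}^1p_d(y)[f(g_d(z))-f(g_d(y))].
$$

Fix $y\in Y$ and $n\le n_0$. Apply this inequality repeatedly along the action paths from $y$ that first reach $a$ at step $n$, and discard the other terms, which are nonnegative. Each retained path ends with an interval $[a,z]$ of length greater than $\epsilon$, across which $f_\epsilon$ rises by one. Hence

$$
Q^nf_\epsilon(y+\eta)-Q^nf_\epsilon(y)\ge\mathbb P^R_y(\sigma=n).
$$

The function $Q^nf_\epsilon$ is nondecreasing, and the intervals $[y,y+\eta]$ are disjoint subsets of $[g_0(a),g_1(a)]$. Therefore

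$$
\lambda(f_\epsilon)\ge r(a)\sum_{y\in Y}\sum_{n\le n_0}\mathbb P^R_y(\sigma=n)\ge p\,|Y|/2
$$

for all small $\epsilon$. Since $|Y|$ is arbitrary, $\lambda(f_\epsilon)\to\infty$. ∎

The next two lemmas do not use Assumption 3. Let $\mathbb P^a$ be the law of the actions under the constant threshold $a$, starting from zero stock. Write $z_n=g_{(d_1,\dots,d_n)}(0)$ for the resulting stocks, with $z_0=0$. Let $S$ be the countable set consisting of $0$, the points $g_w(0)$, and the fixed points of the contractions $g_w$ for nonempty words $w$.

**Lemma 4.** *If $a\notin S$ and*

$$
\sum_n\mathbb P^a(|z_n-a|\le\kappa^n)<\infty, \tag{6.4}
$$

*then $a$ is regular.*

**Proof.** Since $a\notin S$, no $z_n$ equals $a$. By (6.4) and Borel–Cantelli, there is $\eta>0$ such that the set of action sequences

$$
G=\{|z_n-a|\ge2\eta\kappa^n\text{ for all }n\ge0\}
$$

has positive $\mathbb P^a$-probability.

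Let $R$ be any of the chains described after Lemma 3, and let $y\in[0,\eta]$. Along a sequence in $G$, the stock $y_n$ obtained from $y$ is within $\eta\kappa^n$ of $z_n$. It is therefore strictly on the same side of $a$. The two probabilities of the next action are either both zero or have a log-ratio of at most $\phi_i\eta\kappa^n/\underline r$ in absolute value.

These bounds are summable. So there is $c'>0$ such that $\mathbb P^R_y(F)\ge c'\,\mathbb P^a(F)$ for every cylinder $F$ that meets $G$. The inequality extends to closed subsets of $G$ by decreasing limits, and to Borel subsets of $G$ by inner regularity.

Now let $\nu$ be an ergodic invariant law of $R$. A long enough run of zero actions brings any stock into $[0,\eta]$, so $\nu([0,\eta])>0$. By Birkhoff's theorem, there is $y\in[0,\eta]$ from which the empirical distribution of $(y_n)$ converges weakly to $\nu$, $\mathbb P^R_y$-a.s. Since $y_n-z_n\to0$, the empirical distribution of $(z_n)$ converges to $\nu$, $\mathbb P^a$-a.s. on $G$.

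Neither $G$ nor $\mathbb P^a$ depends on $R$ or on $\nu$. All ergodic invariant laws of all the chains $R$ therefore coincide. By ergodic decomposition, so do all their invariant laws. ∎

**Lemma 5.** *The set of $a\notin S$ at which (6.4) fails has Hausdorff dimension zero.*

**Proof.** Fix $k\ge1$. Each $a\notin S$ lies in a relatively open interval $U\subset I$ such that $g_w(U)\cap U=\emptyset$ for $1\le|w|\le k$. Countably many such intervals cover $I\setminus S$. Fix one of them.

Along any word, at most $1+n/k$ of the stocks $z_0,\dots,z_{n-1}$ lie in $U$. At a stock outside $U$, the action probabilities are the same for all thresholds $a\in U$. At a stock inside $U$, we bound each of the two probabilities by $2\times\frac12$. It follows that

$$
\sum_{|w|=n}\sup_{a\in U}\mathbb P^a\big((d_1,\dots,d_n)=w\big)\le2^{1+n/k}. \tag{6.5}
$$

Let

$$
B_n=\{a\in U:\mathbb P^a(|z_n-a|\le\kappa^n)>n^{-2}\}.
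$$

For points of $B_n$ that are more than $2\kappa^n$ apart, the events in this definition consist of disjoint sets of words. By (6.5), a set of points separated in this way has at most $n^22^{1+n/k}$ elements. Thus $B_n$ can be covered by that many intervals of length $4\kappa^n$.

Consequently, $\limsup_nB_n$ has Hausdorff dimension at most $\log2/(k\log(1/\kappa))$. It contains every point of $U$ at which (6.4) fails. Taking the countable union over $U$, and then letting $k\to\infty$, proves the lemma. ∎

**Proof of Theorem 2.** (i) If $a_t\to a$, Lemma 3 applies with $\chi=\delta_a$. When $a$ is regular, every limit point of $\Pi_t$ has first marginal $\nu_a$. Hence $A_t/t\to\rho(a)$, and Lemma 1 gives $L_t/t\to\rho(a)$.

We have $\rho(0)=0$ because $\nu_0=\delta_0$. For regular $a>0$, Theorem 1(i) applied to the constant rule gives $\rho(a)>0$.

(ii) This follows from Lemmas 4 and 5, since $S$ is countable.

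(iii) Every threshold is regular, by Proposition 2 and the case $a=0$. If $a^{(n)}\to a$, any weak limit of $a^{(n)}$-stationary measures is $a$-stationary. Hence $\nu_{a^{(n)}}\to\nu_a$, and $\rho$ is continuous.

The function $(h,e,a)\mapsto\psi(h)-\rho(a)$ is therefore continuous. By Lemma 3, it integrates to zero under every limit point of $\Pi_t$. Thus $A_t-\sum_{s\le t}\rho(a_s)=o(t)$, and Lemma 1 completes the proof. ∎

## 7 Appendix C: Proof of Theorem 3

If $A_\infty<\infty$, then $L_t$ has a finite limit by Lemma 1. The thresholds are then bounded away from zero, because $\tau$ is positive and monotone. This contradicts Theorem 1(i). So a.s. $A_\infty=\infty$, $L_t\to\infty$ and $a_t\to a$. Part (i) now follows from Theorem 2(i).

For part (ii), $\tau$ decreases to zero. Put $B(y)=\beta^{-1}\log^+(1/\tau(y))$. Then $B$ is nondecreasing and unbounded, and $T'=B/K$ almost everywhere. In particular, $T$ is convex and eventually strictly increasing, so $T^{-1}(t)$ is well defined for $t>0$.

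We first find the information per cycle. There are infinitely many experiments by Lemma 2(a). Since $h_{t_n}<\bar h_{t_n}\to0$, we have $h_{t_n+1}\to q$. By Lemma 2(c), $\ell_n\to\infty$. By (5.1), (5.3) and dominated convergence, the information of cycle $n$ tends to $K$. Hence $A_{t_n}\sim Kn$.

Fix $\epsilon\in(0,1/4)$ and write $K_\pm=(1\pm\epsilon)K$. Lemma 1 and the monotonicity of $A$ give, for large $n$,

$$
K_-n\le L_t\le K_+n\qquad(t_n\le t\le t_{n+1}). \tag{7.1}
$$

All thresholds in cycle $n$ therefore lie between $\tau(K_+n)$ and $\tau(K_-n)$.

We next find the duration of the cycles. By Lemma 2(c) and the asymptotics of $n^-$, for large $n$,

$$
\ell_n\ge(1-\epsilon)B(K_-n)\ge T(K_-n)-T(K_-(n-1)).
$$

Similarly, the number of ineligible periods in cycle $n$ is at most

$$
(1+\epsilon)B(K_+n)\le T(K_+(n+1))-T(K_+n).
$$

By Lemma 2(b), only $O(n)$ periods up to $t_{n+1}$ are eligible. Summing over cycles gives

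$$
t_n\ge T(K_-(n-1))-O(1),\qquad t_{n+1}\le T(K_+(n+1))+O(n).
$$

Since $B\to\infty$, changing the argument of $T$ by a positive multiple of $n$ absorbs the error terms. Thus, for large $n$,

$$
(1-2\epsilon)Kn\le T^{-1}(t)\le(1+2\epsilon)Kn\qquad(t_n\le t\le t_{n+1}).
$$

Comparing this with (7.1) and letting $\epsilon\downarrow0$ gives $L_t/T^{-1}(t)\to1$. ∎
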